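\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Local A Posteriori Error Estimates for an Upwind Scheme for Hamilton--Jacobi--Bellman Equations with Semiconcave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the error of the upwind scheme at a point can be bounded by inspecting the computed solution near that point, at that time level alone.
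We show that it can for periodic finite-horizon control problems in any dimension, with a compact control set, dynamics of class $\calC^{1,1}$ in the state, and semiconcave costs, under the usual CFL condition.
The error indicator is the mesh width $h$ plus the size of the change caused by an implicit diffusion step of length $h$.
Up to a constant, it bounds the error in the value and $\sqrt h$ times the error in the difference quotients.
Consequently, $\calC^{1,\eta}$ regularity of the value function at a single point gives order $(1+\eta)/2$ for the value at that point, and the scheme is first-order accurate almost everywhere.
In dimension $d$, order $\theta\in(1/2,1]$ holds at each time outside a set of zero $(d-2+2\theta)$-dimensional Hausdorff measure, and this dimension is optimal for $d\ge2$.
For piecewise $\calC^{1,1}$ value functions whose pieces satisfy a uniform interior cone condition, post-processing one time level gives a maximum-norm error $O(h\log^2(1/h))$, even when the scheme itself has error of order $\sqrt h$.
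An example shows that the local estimate fails for costs that are merely Lipschitz continuous.
\end{abstract}

\section{Introduction}

The upwind finite-difference scheme for a Hamilton--Jacobi--Bellman (HJB) equation returns a value, one-sided difference quotients, and a control at every grid point.
It is monotone, and it is the dynamic programming equation of a controlled Markov chain~\cite{FS,KD}.
For Lipschitz solutions, monotone schemes with mesh width $h$ have maximum-norm error $O(\sqrt h)$~\cite{CL}.
Inoue et al.~\cite{Inoue} study the upwind scheme on a one-dimensional periodic domain.
They bound the error by $O(h^\eta)$ when the value function has $\eta$-H\"older first derivatives on the whole space-time domain.
For data of class $\calC^2$ in the state, they also obtain $L^1$ convergence of the difference quotients and, if the pointwise minimizer is unique, almost-everywhere convergence of the controls along a subsequence.

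A value function is seldom smooth everywhere, and the user of the scheme does not know in advance where it is smooth.
It is therefore natural to ask whether the accuracy at a point can be judged from the solution near that point, at that time alone.
One might expect a negative answer.
The value at a node depends on a whole cone of previously computed values, and this cone may contain kinks at which the error is of order $\sqrt h$.
Such an error could be carried into a region where the solution looks smooth.
We prove that this does not happen when the dynamics are of class $\calC^{1,1}$ and the costs are semiconcave in the state.
These hypotheses and a CFL condition are in force for all three results below.
The dimension $d$ of the periodic domain is arbitrary, and the Hamiltonian need be neither differentiable nor strictly concave in the gradient.

The first result is an a posteriori estimate.
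For Hamilton--Jacobi equations and scalar conservation laws, such estimates are usually built from residuals collected over the whole domain or over a domain of dependence~\cite{ACFP,GM}.
Karni and Kurganov~\cite{KK} convert weak local truncation errors into local error bounds for convex scalar laws in one dimension.
Our indicator uses neither the equation nor any other time level.
With $V_h$ the numerical solution and $D^\pm_\ell$ the one-sided difference quotients, it is
\[
R_h[V_h]=h+\Bigl|\sum_{\ell=1}^d\bigl(V_h-(I-hD_\ell^+D_\ell^-)^{-1}V_h\bigr)\Bigr|.
\]
We prove that
\[
|V_h-v|+\sqrt h\,|D^\pm_\ell V_h-p_\ell|\le C\,R_h[V_h]
\]
at every point, for every spatial supergradient $p$ of the value function $v$ at that point.
We also prove that $R_h[V_h]$ and $R_h[v]$ are pointwise comparable.

The second result describes the order of convergence point by point.
For one-dimensional conservation laws with strictly convex flux, Tadmor~\cite{Tadmor} and Nessyahu and Tadmor~\cite{NT} bound pointwise errors, and reduce them by mollification, in terms of the local smoothness of the exact solution.
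Optimal bounds for piecewise smooth solutions are given in~\cite{TT}.
In several dimensions, convergence of feedbacks is known in regions of smoothness for control-affine problems with quadratic control cost~\cite{DS}, and convergence of derivatives is known for the Lax--Friedrichs scheme with convex superlinear Hamiltonians~\cite{Soga}.
First order in $L^1$ holds for smooth convex Hamiltonians and schemes that preserve semiconcavity~\cite{BC,LT}.
The closest pointwise statement known to us concerns homogenization of viscous equations with a quadratic Hamiltonian, where Liu, Tran, and Yu~\cite{LTY} obtain first order almost everywhere from twice differentiability of the limit; see also~\cite{QSTY}.
For the upwind scheme, we show that $\calC^{1,\eta}$ regularity of $v(\cdot,t)$ at one point gives order $(1+\eta)/2$ there.
We bound the Hausdorff dimension of the set on which a prescribed order fails, optimally if $d\ge2$.
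Moreover, the difference quotients converge at every point of differentiability, without passing to a subsequence, and so do the controls if the pointwise minimizer is unique there.
This includes the extension to higher dimensions left open in~\cite{Inoue}.

The third result uses the indicator to repair the solution near kinks.
Extrapolation from the nodes at which the indicator is small gives an upper bound for $v$.
This bound is accurate to $O(h\log^2(1/h))$ in the maximum norm when $v(\cdot,t)$ is piecewise $\calC^{1,1}$ and its pieces satisfy a uniform interior cone condition.

The proofs follow the Markov chain of the scheme, as do those of~\cite{DL,DS,Soga}.
The main step transfers all the noise of the chain to its starting point, so that the numerical value is compared with an average of $v$ at the same time level.
Comparing a stochastic control problem with deterministic ones path by path, up to a martingale, is an idea of Davis and Burstein~\cite{DB} and Rogers~\cite{Rogers}.
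A continuous counterpart of our locality statement is the forward propagation of subjets along optimal trajectories~\cite{CFS}.
We cannot use the discrete semiconcavity on which~\cite{BC,Inoue,LT} rely, because it fails for the upwind scheme in two dimensions, even for analytic data.

Section~\ref{sec:setting} defines the problem, the scheme, and the indicator.
Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} their proofs.
Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} a summary.

\textbf{Notation.}
The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, the coordinate vectors are $e_\ell$, and $r^+\coloneqq\max\{r,0\}$, $r^-\coloneqq\min\{r,0\}$.
A function $u$ on $\bbR^d$ is $K$-semiconcave if $u-K|\cdot|^2$ is concave.
Its superdifferential $\partial^+u(x)$ is then the nonempty set of vectors $p$ such that $u(x+z)\le u(x)+p\cdot z+K|z|^2$ for all $z$.
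We write $\calH^\sigma$ for Hausdorff measure, and $\|Z\|_2\coloneqq(\bbE|Z|^2)^{1/2}$ for a random vector $Z$.

\section{Problem Formulation and Numerical Scheme}\label{sec:setting}

\subsection{HJB Equation}

Let $\Omega\coloneqq\bbR^d/(2\bbZ)^d$, and regard functions on $\Omega$ as periodic functions on $\bbR^d$.
For a measurable control $a:[t,T]\to E$, let $X$ solve $\dot X=f(X,a)$ with $X(t)=x$.
The value function
\[
v(x,t)\coloneqq\inf_a\Bigl\{\int_t^Tg(X(s),a(s))\,\rmd s+v_T(X(T))\Bigr\}
\]
is the viscosity solution of
\[
\partial_tv+H(x,\nabla_xv)=0,\qquad v(\cdot,T)=v_T,\qquad
H(x,p)\coloneqq\min_{a\in E}\{f(x,a)\cdot p+g(x,a)\},
\]
under the following assumption; see~\cite{FS}.

\begin{assumption}[Regularity in the state]\label{ass}
The set $E\subset\bbR^m$ is nonempty and compact, and $f:\Omega\times E\to\bbR^d$ and $g:\Omega\times E\to\bbR$ are continuous.
There is $K\ge1$ such that $|f|,|g|\le K$ and, for every $a\in E$,
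\begin{enumerate}
\item $f(\cdot,a)$ is of class $\calC^1$, and $f(\cdot,a)$, $\nabla_xf(\cdot,a)$, $g(\cdot,a)$, and $v_T$ are $K$-Lipschitz;
\item $g(\cdot,a)$ and $v_T$ are $K$-semiconcave.
\end{enumerate}
\end{assumption}

This is weaker than the uniform $\calC^2$ hypothesis used in~\cite{Inoue} for the difference quotients.
It implies that $v$ is $L$-Lipschitz in $x$ and in $t$, and $L$-semiconcave in $x$, for some $L=L(d,T,K)$; see Appendix~\ref{app}.

\subsection{Upwind Finite-Difference Scheme}

For positive integers $N_x$ and $N$, put $h\coloneqq2/N_x$, $\Delta t\coloneqq T/N$, $t_j\coloneqq j\Delta t$, and $\alpha\coloneqq\Delta t/h$.
The nodes are the points of $h\bbZ^d$.
We fix an upper bound $F_0>0$ for $|f|_1$ and impose the Courant--Friedrichs--Lewy (CFL) condition
\begin{equation}\label{eq:CFL}
\alpha F_0\le1.
\end{equation}
No lower bound on $\alpha$ is required.
Throughout Sections~\ref{sec:setting}--\ref{sec:proofs}, $C$ and $h_0$ denote positive constants depending only on $d$, $T$, $K$, and $F_0$.
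We take $h_0\le1/4$ so small that $K\Delta t\le1/2$ for $h\le h_0$.

Set $D^\pm_\ell u(x)\coloneqq\pm(u(x\pm he_\ell)-u(x))/h$.
The scheme starts from $V_N=v_T$ and computes, at each node,
\begin{equation}\label{eq:scheme}
\frac{V_{j-1}(x)-V_j(x)}{\Delta t}
=\min_{a\in E}\Bigl\{\sum_{\ell=1}^d\bigl(f_\ell^+(x,a)D_\ell^+V_j(x)+f_\ell^-(x,a)D_\ell^-V_j(x)\bigr)+g(x,a)\Bigr\}.
\end{equation}
For $0\le j\le N$, let $A_j^*(x)$ be an arbitrary minimizer of the expression in braces.
Let $\pi_h(x)$ be the node with $x\in\pi_h(x)+[-h/2,h/2)^d$.
We extend the output by $V_h(x,t)\coloneqq V_j(\pi_h(x))$ and $A_h^*(x,t)\coloneqq A_j^*(\pi_h(x))$, where $j=\lfloor t/\Delta t\rfloor$.

By \eqref{eq:CFL}, the weights
\[
w(he_\ell|x,a)\coloneqq\alpha f_\ell^+(x,a),\quad
w(-he_\ell|x,a)\coloneqq-\alpha f_\ell^-(x,a),\quad
w(0|x,a)\coloneqq1-\alpha|f(x,a)|_1
\]
form a probability distribution, and \eqref{eq:scheme} reads
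\begin{equation}\label{eq:DP}
V_{j-1}=\mathcal TV_j,\qquad
\mathcal Tu(x)\coloneqq\min_{a\in E}\Bigl\{\Delta t\,g(x,a)+\sum_zw(z|x,a)u(x+z)\Bigr\}.
\end{equation}
The weights satisfy
\begin{equation}\label{eq:weights}
\begin{gathered}
\sum_zw(z|x,a)\,z=\Delta t\,f(x,a),\qquad 1-w(0|x,a)\le\alpha F_0,\\
\sum_z|w(z|x,a)-w(z|y,a)|\le C\alpha|x-y|.
\end{gathered}
\end{equation}

\subsection{Error Indicator}

For a bounded function $u$ on $\Omega$, define
\[
S_hu\coloneqq\sum_{\ell=1}^d\bigl(u-(I-hD_\ell^+D_\ell^-)^{-1}u\bigr),
\qquad R_h[u]\coloneqq h+|S_hu|.
\]
On functions of $(x,t)$, these operators act at fixed $t$.
Computing $R_h[V_j]$ amounts to solving cyclic tridiagonal systems, at a cost proportional to the number of nodes in one time level.

Let $q\in(0,1)$ solve $(1-q)^2=hq$, and put $\kappa_i\coloneqq\frac{1-q}{1+q}q^{|i|}$.
Substitution shows that $(I-hD_\ell^+D_\ell^-)^{-1}u=\sum_{i\in\bbZ}\kappa_iu(\cdot+ihe_\ell)$.
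Hence
\[
S_hu=\sum_{i\ge1}\kappa_i\,\delta_{ih}u,\qquad
\delta_su(x)\coloneqq\sum_{\ell=1}^d\bigl(2u(x)-u(x+se_\ell)-u(x-se_\ell)\bigr).
\]
We have $\log(1/q)=2\operatorname{arsinh}(\sqrt h/2)$.
Summing geometric series and using H\"older's inequality, we find that for $h\le1$, $n\ge1$, and $0\le\beta\le2$,
\begin{equation}\label{eq:kernel}
e^{-\sqrt h}\le q\le e^{-\sqrt h/2},\qquad
\sum_{i\ge n}\kappa_i=\frac{q^n}{1+q},\qquad
\sum_{i\ge1}\kappa_i(ih)^\beta\le h^{\beta/2},
\end{equation}
with equality in the last relation when $\beta=2$.
In particular,
\begin{equation}\label{eq:window}
\sum_{ih\ge\rho_h}\kappa_i\le h,\qquad\text{where }\rho_h\coloneqq2\sqrt h\log(1/h).
\end{equation}
Up to $O(h)$, the indicator at $x$ thus depends only on values within distance $\rho_h$ of $x$.

\section{Error Estimates and Convergence Results}\label{sec:results}

We measure the errors in the value and in the difference quotients together by
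\[
\Err_h(x,t)\coloneqq|V_h(x,t)-v(x,t)|
+\sqrt h\,\max_{p\in\partial_x^+v(x,t)}\ \max_{\ell,\pm}|D_\ell^\pm V_h(x,t)-p_\ell|.
\]

\begin{theorem}[Local a posteriori estimate]\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:CFL} hold and that $h\le h_0$.
Then, at every $(x,t)\in\Omega\times[0,T]$,
\begin{gather}
\Err_h(x,t)\le C\,R_h[V_h](x,t),\label{eq:main}\\
C^{-1}R_h[v](x,t)\le R_h[V_h](x,t)\le C\,R_h[v](x,t).\label{eq:equiv}
\end{gather}
Moreover, for every $p\in\partial_x^+v(x,t)$ and every selection of the discrete minimizers,
\begin{equation}\label{eq:control}
0\le f(x,A_h^*(x,t))\cdot p+g(x,A_h^*(x,t))-H(x,p)\le Ch^{-1/2}R_h[V_h](x,t).
\end{equation}
\end{theorem}

By \eqref{eq:equiv}, the error is also bounded by $CR_h[v](x,t)$, which involves only second differences of $v(\cdot,t)$ centered at $x$.
This leads to pointwise orders of convergence.

\begin{theorem}[Pointwise orders]\label{thm:orders}
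Suppose that Assumption~\ref{ass} holds.
Fix $t\in[0,T]$, and consider all meshes satisfying \eqref{eq:CFL} and $h\le h_0$.
\begin{enumerate}
\item[(i)] If $v(\cdot,t)$ is differentiable at $x$, then $\Err_h(x,t)=o(\sqrt h)$ as $h\to0$.
If also the minimum defining $H(x,\nabla_xv(x,t))$ is attained at a single point $a^*$, then $A_h^*(x,t)\to a^*$ for every selection of the discrete minimizers.
\item[(ii)] Let $\eta,r\in(0,1]$, $\Lambda\ge0$, and $p\in\bbR^d$.
If, at the single point $x$,
\[
|v(x+z,t)-v(x,t)-p\cdot z|\le\Lambda|z|^{1+\eta}\qquad\text{for }|z|\le r,
\]
then $\Err_h(x,t)\le C(\Lambda h^{(1+\eta)/2}+h/r)$.
\item[(iii)] For each $\theta\in(1/2,1]$, there is a set $Z_\theta\subset\Omega$ with $\calH^{d-2+2\theta}(Z_\theta)=0$ such that $\Err_h(x,t)=O(h^\theta)$ for every $x\notin Z_\theta$, with a constant depending on $(x,t)$.
In particular, $|V_h(x,t)-v(x,t)|=O(h)$ for almost every $x$.
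\end{enumerate}
\end{theorem}

For $d\ge2$, Section~\ref{sec:sharp} shows that the exponent in (ii) for $0<\eta<1$ and the dimension in (iii) are optimal, even for analytic data.

\begin{remark}
The bound $O(h^\eta)$ of~\cite[Theorem~1]{Inoue} asks less of the data than Assumption~\ref{ass}, but it requires H\"older continuous derivatives at all points and times.
Without semiconcavity of the costs, that requirement cannot be localized; see Section~\ref{sec:pollution}.
Integrated estimates also follow from Theorem~\ref{thm:main}.
Since $S_hv\ge-2dLh$ and $\int_\Omega S_hv\,\rmd x=0$, we have $\|R_h[v](\cdot,t)\|_{L^1(\Omega)}\le Ch$.
At each time, the $L^1$ error is therefore $O(h)$ for the value and $O(\sqrt h)$ for the difference quotients.
\end{remark}

We finally use the indicator to improve the approximation.
Write $D^+\coloneqq(D_1^+,\dots,D_d^+)$.
For a parameter $\Gamma\ge1$, define
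\begin{equation}\label{eq:W}
W_h(x,t)\coloneqq\min_{y\in h\bbZ^d}\Bigl\{V_h(y,t)+D^+V_h(y,t)\cdot(x-y)
+\Gamma R_h[V_h](y,t)\Bigl(1+\frac{|x-y|^2}{h}\Bigr)\Bigr\}.
\end{equation}

\begin{theorem}[Post-processing]\label{thm:post}
Suppose that Assumption~\ref{ass} and \eqref{eq:CFL} hold and that $h\le h_0$.
There is $\Gamma_0=\Gamma_0(d,T,K,F_0)$ such that, for $\Gamma\ge\Gamma_0$,
\[
0\le W_h-v\le C\Gamma R_h[V_h]\qquad\text{on }\Omega\times[0,T].
\]
Suppose further, at a given point $(x,t)$, that there are $\varepsilon\in(0,1]$ and $\phi\in\calC^1(\bbR^d)$ with $\Lambda$-Lipschitz gradient such that each ball $B(x,r)$ with $0<r\le\varepsilon$ contains a ball of radius $\varepsilon r$ on which $v(\cdot,t)=\phi$.
If $2\rho_h\le\varepsilon^2$, then
\[
W_h(x,t)-v(x,t)\le C\Gamma(1+\Lambda)\varepsilon^{-2}\,h\log^2(1/h).
\]
\end{theorem}

The additional hypothesis allows $x$ to lie on a kink or on an intersection of kinks.
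It holds at every $x$, with the same $\varepsilon$ and $\Lambda$, if a period cell is covered by finitely many closed sets that satisfy a uniform interior cone condition and on each of which $v(\cdot,t)$ agrees with a function in $\calC^{1,1}(\bbR^d)$.

\section{Proofs of the Error Estimates}\label{sec:proofs}

Section~\ref{sec:value} bounds the numerical value from both sides in terms of $v$ at the same time.
Section~\ref{sec:slopes} controls increments of the numerical solution by a random costate.
Section~\ref{sec:indicator} combines these estimates to prove Theorem~\ref{thm:main}, and Section~\ref{sec:consequences} deduces the other two theorems.
Assumption~\ref{ass}, \eqref{eq:CFL}, and $h\le h_0$ are assumed throughout.

\subsection{Comparison at a Single Time Level}\label{sec:value}

The upper bound is the familiar one-sided estimate for semiconcave solutions.

\begin{lemma}[Upper bound]\label{lem:upper}
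We have $V_h\le v+Ch$ on $\Omega\times[0,T]$.
\end{lemma}

\begin{proof}
Fix a node $x$ and a control $a(\cdot)$ on $[t_{j-1},t_j]$.
Let $X$ be its trajectory with $X(t_{j-1})=x$, and put $y=X(t_j)$ and $u=v(\cdot,t_j)$.
Choose $p\in\partial^+u(y)$.
By \eqref{eq:CFL} and \eqref{eq:weights}, $\sum_zw(z|x,a)|x+z-y|^2\le4F_0h\Delta t$ for every $a\in E$.
Semiconcavity therefore gives
\[
\mathcal Tu(x)\le\Delta t\,g(x,a)+u(y)+p\cdot\bigl(x+\Delta t\,f(x,a)-y\bigr)+Ch\Delta t.
\]
Set $a=a(s)$ and average over $s\in[t_{j-1},t_j]$.
As $|X(s)-x|\le h$, we obtain
\[
\mathcal Tu(x)\le\int_{t_{j-1}}^{t_j}g(X(s),a(s))\,\rmd s+v(X(t_j),t_j)+Ch\Delta t.
\]
The dynamic programming principle yields $\mathcal Tv(\cdot,t_j)\le v(\cdot,t_{j-1})+Ch\Delta t$.
Since $\mathcal T$ is monotone and commutes with constants, backward induction proves the bound on the grid.
Lipschitz continuity of $v$ extends it to all $(x,t)$.
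\end{proof}

For the lower bound, we attach a Markov chain to each grid point $(x,t_j)$.
The data do not depend on time, so in this construction and in the proofs of Lemmas~\ref{lem:transfer}--\ref{lem:costate} we relabel the time levels to have $j=0$.
This only shortens the horizon.

Let $X_0=x$ and $a_n\coloneqq A_{n+1}^*(X_n)$.
Given the history $\calF_n$, let $X_{n+1}-X_n$ have distribution $w(\cdot|X_n,a_n)$.
By \eqref{eq:DP}, the process $V_n(X_n)+\Delta t\sum_{k<n}g(X_k,a_k)$ is a martingale.
Its terminal value
\[
J\coloneqq\Delta t\sum_{n<N}g(X_n,a_n)+v_T(X_N)
\]
thus has mean $V_0(x)$.
The noise $M_{n+1}\coloneqq X_{n+1}-X_n-\Delta t\,f(X_n,a_n)$ satisfies
\begin{equation}\label{eq:noise}
\bbE[M_{n+1}|\calF_n]=0,\qquad|M_{n+1}|\le2h,\qquad
\bbE[|M_{n+1}|^2|\calF_n]\le F_0h\Delta t.
\end{equation}
Define the linearized flow and the noise pulled back by it:
\[
B_n\coloneqq I+\Delta t\,\nabla_xf(X_n,a_n),\qquad
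\Phi_0\coloneqq I,\quad\Phi_{n+1}\coloneqq B_n\Phi_n,\qquad
\xi_n\coloneqq\sum_{k=1}^n\Phi_k^{-1}M_k.
\]
The matrices $\Phi_k$ and $\Phi_k^{-1}$ are bounded by $C$ and are $\calF_{k-1}$-measurable.
Hence $\xi_n$ is a martingale.
With $\xi\coloneqq\xi_N$ and $\xi_*\coloneqq\max_n|\xi_n|_1$, Appendix~\ref{app} gives
\begin{equation}\label{eq:exp}
\bbE\xi=0,\qquad\bbE\exp(\lambda\xi_*/\sqrt h)\le C_\lambda\quad\text{for every }\lambda>0,
\end{equation}
where $C_\lambda$ may depend on $\lambda$ as well.

Fix once and for all a selection of supergradients of the costs.
Let $\gamma_n\in\Delta t\,\partial_x^+g(X_n,a_n)$ for $n<N$ and $\gamma_N\in\partial^+v_T(X_N)$ be the selected ones.
The \emph{costate} of the chain is
\[
P\coloneqq\sum_{n=0}^Nc_n,\qquad c_n\coloneqq\Phi_n^\top\gamma_n.
\]
Each $c_n$ is $\calF_n$-measurable, and $\sum_n|\gamma_n|+|P|\le C$.

\begin{lemma}[Transfer of the noise to the starting point]\label{lem:transfer}
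On every path of the chain and for every $z\in\bbR^d$,
\begin{equation}\label{eq:pathwise}
v(x+\xi+z,t_j)\le J+\sum_{n}c_n\cdot(\xi-\xi_n)+P\cdot z+C(h+|z|^2+\xi_*^2).
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
V_j(x)\ge\bbE\,v(x+\xi,t_j)-Ch.
\end{equation}
\end{lemma}

\begin{proof}
Fix a path, and use its controls in the noiseless Euler scheme
\[
Z_0=x+\xi+z,\qquad Z_{n+1}=Z_n+\Delta t\,f(Z_n,a_n).
\]
The piecewise constant control with values $a_n$ is admissible for the continuous problem.
The error bound for Euler's method therefore gives
\begin{equation}\label{eq:euler}
v(Z_0,0)\le\Delta t\sum_{n<N}g(Z_n,a_n)+v_T(Z_N)+Ch.
\end{equation}
The difference $Y_n\coloneqq Z_n-X_n$ satisfies $Y_{n+1}=B_nY_n-M_{n+1}+\Delta t\,r_n$, where $|r_n|\le K\min\{2|Y_n|,|Y_n|^2\}$.
Variation of constants gives
\[
Y_n=\Phi_n(z+\xi-\xi_n)+\Delta t\,\Phi_n\sum_{k<n}\Phi_{k+1}^{-1}r_k.
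\]
The linear bound on $r_k$ and Gronwall's inequality show that $|Y_n|\le C(|z|+\xi_*)$.
The quadratic bound then shows that the last term is at most $C(|z|+\xi_*)^2$ in norm.
By semiconcavity of the costs, the right-hand side of \eqref{eq:euler} is at most
\[
J+\sum_n\gamma_n\cdot Y_n+C\max_n|Y_n|^2+Ch.
\]
Inserting the formula for $Y_n$ proves \eqref{eq:pathwise}.

Now set $z=0$ and take expectations.
The martingale property gives $\bbE[c_n\cdot(\xi-\xi_n)]=0$, and \eqref{eq:exp} gives $\bbE\xi_*^2\le Ch$.
This proves \eqref{eq:lower}.
\end{proof}

\subsection{Estimates for the One-Sided Difference Quotients}\label{sec:slopes}

We first show that $\bbE P$ acts as a supergradient of the numerical solution, up to a defect governed by the fluctuation of $P$.
We then bound that fluctuation by the regularity of $v$ at the starting point.

\begin{lemma}[Approximate supergradient]\label{lem:coupling}
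Let $P$ be the costate of the chain started at $(x,t_j)$.
For all $y\in h\bbZ^d$ and $p\in\bbR^d$,
\begin{equation}\label{eq:super}
V_j(x+y)-V_j(x)\le\bbE P\cdot y+C\|P-p\|_2\sqrt{h|y|}+C|y|^2.
\end{equation}
In particular,
\begin{equation}\label{eq:super-local}
V_j(x+y)-V_j(x)-p\cdot y\le Ch\bigl(\|P-p\|_2+h\bigr)\qquad\text{if }|y|\le2h.
\end{equation}
\end{lemma}

\begin{proof}
Run a second chain $X'$ from $x+y$, using the controls $a_n$ of the first.
At each step, couple the distributions $w(\cdot|X_n,a_n)$ and $w(\cdot|X_n',a_n)$ so that the two increments agree with maximal probability.
In this proof, $\calF_n$ is the joint history.
By \eqref{eq:DP}, the process $V_n(X'_n)+\Delta t\sum_{k<n}g(X_k',a_k)$ is a submartingale.
With $Y_n\coloneqq X_n'-X_n$, semiconcavity of the costs thus gives
\begin{equation}\label{eq:cost-diff}
V_0(x+y)-V_0(x)\le\bbE\sum_n\gamma_n\cdot Y_n+C\max_n\bbE|Y_n|^2.
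\end{equation}

Write $Y_{n+1}=Y_n+\Delta t\,(f(X_n',a_n)-f(X_n,a_n))+M'_{n+1}$, where $M'_{n+1}$ has conditional mean zero.
By \eqref{eq:weights}, the two increments differ with conditional probability at most $C\alpha|Y_n|$, and they differ by at most $2h$.
Therefore
\[
\bbE[|M'_{n+1}|^2|\calF_n]\le Ch\Delta t\,|Y_n|\le C\Delta t\,|Y_n|^2,
\]
where the second inequality holds because $Y_n\in h\bbZ^d$.
The second bound and Gronwall's inequality give $\|Y_n\|_2\le C|y|$.
The first bound then shows that the martingale $\xi_n'\coloneqq\sum_{k=1}^n\Phi_k^{-1}M_k'$ satisfies $\bbE|\xi_N'|^2\le Ch|y|$.

Variation of constants, as in Lemma~\ref{lem:transfer}, gives
\[
|Y_n-\Phi_n(y+\xi_n')|\le C\Delta t\sum_{k<N}|Y_k|^2.
\]
The right-hand side of \eqref{eq:cost-diff} is therefore at most $\bbE P\cdot y+\bbE\sum_nc_n\cdot\xi_n'+C|y|^2$.
Since $c_n$ is $\calF_n$-measurable and $\bbE\xi'_N=0$,
\[
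\bbE\sum_nc_n\cdot\xi_n'=\bbE[P\cdot\xi_N']=\bbE[(P-p)\cdot\xi_N']\le C\|P-p\|_2\sqrt{h|y|}.
\]
This proves \eqref{eq:super}.
Inequality \eqref{eq:super-local} follows because $|\bbE P-p|\le\|P-p\|_2$.
\end{proof}

\begin{lemma}[Concentration of the costate]\label{lem:costate}
Let $P$ be the costate of the chain started at $(x,t_j)$.
Suppose that $|p|\le L$, $\mu\ge h$, and
\begin{equation}\label{eq:touch}
v(x+z,t_j)\ge v(x,t_j)+p\cdot z-\mu\,e^{|z|_1/\sqrt h}\qquad\text{for all }z\in\bbR^d.
\end{equation}
Then $\|P-p\|_2\le C\mu/\sqrt h$.
\end{lemma}

\begin{proof}
Define
\[
U\coloneqq J+\sum_nc_n\cdot(\xi-\xi_n)-p\cdot\xi,\qquad
Q_k\coloneqq\Phi_k^{-\top}\Bigl(p-\sum_{n<k}c_n\Bigr).
\]
Interchanging the sums shows that $U=J-\sum_{k=1}^NQ_k\cdot M_k$.
As $Q_k$ is $\calF_{k-1}$-measurable, $U$ is the terminal value of the martingale
\[
U_k\coloneqq V_k(X_k)+\Delta t\sum_{n<k}g(X_n,a_n)-\sum_{n=1}^kQ_n\cdot M_n,\qquad U_0=V_0(x).
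\]
We will bound the fluctuation of $U$ by that of $P$, and conversely.

\emph{Step 1: The variance of $U$.}
Condition on $\calF_{k-1}$, and write $w(z)$ for $w(z|X_{k-1},a_{k-1})$.
Up to an $\calF_{k-1}$-measurable term, $U_k$ equals $\varphi(X_k-X_{k-1})$, where
\[
\varphi(z)\coloneqq V_k(X_{k-1}+z)-Q_k\cdot z.
\]
The chain restarted at $(X_k,t_k)$ has costate $P^{(k)}=\Phi_k^{-\top}\sum_{n\ge k}c_n$, so that
\[
P^{(k)}-Q_k=\Phi_k^{-\top}(P-p).
\]
For an increment $z$ with $w(z)>0$, apply \eqref{eq:super-local} at $(X_{k-1}+z,t_k)$, with $Q_k$ in place of $p$.
By the Markov property, every other increment $z'$ satisfies
\[
\varphi(z')-\varphi(z)\le Ch(\sigma(z)+h),\qquad
\sigma(z)^2\coloneqq\bbE\bigl[|P-p|^2\bigm|\calF_{k-1},\,X_k-X_{k-1}=z\bigr].
\]
A one-sided bound suffices here, by the symmetrization used in the Efron--Stein inequality~\cite{BLM}:
\begin{align*}
\Var(U_k|\calF_{k-1})
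&=\sum_{z\ne z'}w(z)w(z')\bigl((\varphi(z')-\varphi(z))^+\bigr)^2\\
&\le Ch^2\sum_zw(z)(1-w(z))\bigl(\sigma(z)^2+h^2\bigr).
\end{align*}
We have $1-w(z)\le\alpha F_0+\mathbf 1_{z\ne0}$ and $N\alpha\le T/h$.
Let $\mathcal N$ be the number of steps at which the chain moves.
Taking expectations and summing over $k$ gives
\[
\Var U\le Ch^2\,\bbE\bigl[(F_0T/h+\mathcal N)(|P-p|^2+h^2)\bigr].
\]
The compensator of $\mathcal N$ is at most $F_0T/h$, and its martingale part $\mathcal M$ satisfies $\bbE\mathcal M^2\le F_0T/h$.
Since $|\mathcal M|\le1/h+h\mathcal M^2$, we have $\mathcal N\le C/h+h\mathcal M^2$.
Using $|P-p|\le C$ in the term containing $\mathcal M^2$, we conclude that
\begin{equation}\label{eq:varU}
\|U-\bbE U\|_2\le C_1\sqrt h\,\|P-p\|_2+Ch,\qquad C_1=C_1(d,T,K,F_0).
\end{equation}

\emph{Step 2: A path-dependent displacement.}
Subtract $p\cdot(\xi+z)$ from both sides of \eqref{eq:pathwise}.
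Then use \eqref{eq:touch} and the inequality $v(x,0)\ge\bbE U-Ch$ of Lemma~\ref{lem:upper}.
On every path and for every $z$, this gives
\[
-(P-p)\cdot z\le U-\bbE U+\mu\,e^{|\xi+z|_1/\sqrt h}+C(h+|z|^2+\xi_*^2).
\]
On each path, choose $z$ of length $(C_1+1)\sqrt h$ and opposite in direction to $P-p$.
Taking $\|\cdot\|_2$ norms and using \eqref{eq:exp}, \eqref{eq:varU}, and $\mu\ge h$, we find
\[
(C_1+1)\sqrt h\,\|P-p\|_2\le C_1\sqrt h\,\|P-p\|_2+C\mu.\qedhere
\]
\end{proof}

\subsection{Reliability of the Indicator}\label{sec:indicator}

The lemmas above bound the error in terms of $R_h[v]$.
Replacing $v$ by $V_h$ in the indicator reintroduces the error itself on the right-hand side.
Convexity allows us to absorb that term.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(x,t)$ and $p\in\partial_x^+v(x,t)$, and put $\bar x=\pi_h(x)$ and $j=\lfloor t/\Delta t\rfloor$.
We omit the argument $t$ and write $\epsilon\coloneqq v-V_h$.
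By Lemma~\ref{lem:upper}, $\epsilon\ge-Ch$ everywhere.

\emph{Step 1: A convex measure of regularity.}
Define
\begin{align*}
\psi(z)&\coloneqq v(x)+p\cdot z+L|z|^2-v(x+z),\\
\Psi(s)&\coloneqq\sum_\ell\bigl(\psi(se_\ell)+\psi(-se_\ell)\bigr)=\delta_sv(x)+2dLs^2\qquad(s\ge0).
\end{align*}
Both functions are convex, nonnegative, and zero at the origin, so $\Psi$ is nondecreasing.
Since $z$ is a convex combination of the points $\pm|z|_1e_\ell$, we have $\psi(z)\le\Psi(|z|_1)$.
Put
\[
\mu\coloneqq h+\sum_{i\ge1}\kappa_i\Psi(ih)=(1+2dL)h+S_hv(x).
\]
As $\mu\ge h$, the ratio $\mu/R_h[v](x)$ lies between $C^{-1}$ and $C$.

Suppose that $\Psi(ih)\le A+b_i$ for all $i\ge1$, with $b_i\ge0$.
Then
\begin{equation}\label{eq:average}
\Psi(s)\le A+6e^{s/\sqrt h}\sum_{i\ge1}\kappa_ib_i\qquad\text{for all }s\ge0.
\end{equation}
Indeed, $\Psi(s)-A\le b_i$ for every $i>s/h$, and these indices have total weight at least $e^{-s/\sqrt h}/6$ by \eqref{eq:kernel}.
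Taking $A=0$ and $b_i=\Psi(ih)$ gives
\begin{equation}\label{eq:growth}
\psi(z)\le\Psi(|z|_1)\le6\mu\,e^{|z|_1/\sqrt h}.
\end{equation}

\emph{Step 2: The bound $\Err_h\le C\mu$.}
For $y\in h\bbZ^d$, let $\xi^y$ be the variable $\xi$ of the chain started at $(\bar x+y,t_j)$.
By \eqref{eq:lower}, Lipschitz continuity of $v$, and $\bbE\xi^y=0$,
\[
V_h(x+y)\ge\bbE\,v(x+y+\xi^y)-Ch\ge v(x)+p\cdot y+L|y|^2-\bbE\psi(y+\xi^y)-Ch.
\]
The first three terms on the right add up to at least $v(x+y)$.
Hence
\begin{equation}\label{eq:eps}
|\epsilon(x+y)|\le\bbE\,\Psi(|y|_1+|\xi^y|_1)+Ch.
\end{equation}
For $y=0$, \eqref{eq:exp} and \eqref{eq:growth} yield $|\epsilon(x)|\le C\mu$.

Next, let $x'$ be $\bar x$ or one of its $2d$ neighbors.
Lipschitz continuity of $v$ and \eqref{eq:growth} give
\[
v(x'+z,t_j)-v(x',t_j)\ge p\cdot z-\psi(z)-Ch\ge p\cdot z-C\mu\,e^{|z|_1/\sqrt h}.
\]
By Lemma~\ref{lem:costate}, the costate at each such $(x',t_j)$ satisfies
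\begin{equation}\label{eq:P}
\|P-p\|_2\le C\mu/\sqrt h.
\end{equation}
Apply \eqref{eq:super-local} at $\bar x$ with $y=he_\ell$, and at $\bar x+he_\ell$ with $y=-he_\ell$.
Together, the two inequalities give $|D_\ell^+V_j(\bar x)-p_\ell|\le C\mu/\sqrt h$.
The pair $\bar x-he_\ell$, $\bar x$ gives the same bound for $D_\ell^-$.
Since $\mu$ does not depend on $p$, we have proved that $\Err_h(x,t)\le C\mu$.

\emph{Step 3: The bound $R_h[V_h]\le C\mu$.}
By \eqref{eq:exp}, $\bbP(|\xi^y|_1\ge n\sqrt h)\le Ce^{-2n}$, uniformly in $y$.
Thus \eqref{eq:eps} implies
\[
|\epsilon(x\pm ihe_\ell)|\le Ch+C\sum_{n\ge1}e^{-2n}\Psi((i+i_n)h),\qquad i_n\coloneqq\lceil n/\sqrt h\rceil.
\]
By \eqref{eq:kernel}, $\kappa_i=q^{-i_n}\kappa_{i+i_n}\le e^{n+1}\kappa_{i+i_n}$.
It follows that $\sum_{i\ge1}\kappa_i|\epsilon(x\pm ihe_\ell)|\le C\mu$.
Therefore $|S_h\epsilon(x)|\le C\mu$, and so $R_h[V_h](x)\le C\mu$.

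\emph{Step 4: The bound $\mu\le CR_h[V_h]$.}
Add the inequalities \eqref{eq:super} at $\bar x$ for $y=\pm ihe_\ell$, $1\le\ell\le d$.
The linear terms cancel, and \eqref{eq:P} gives
\[
\delta_{ih}V_h(x)\ge-C\bigl((ih)^2+\mu\sqrt{ih}\bigr).
\]
On the other hand, $\epsilon\ge-Ch$ gives $\delta_{ih}v(x)\le\delta_{ih}V_h(x)+2d|\epsilon(x)|+Ch$.
For a sufficiently large $C$, we therefore have
\begin{equation}\label{eq:bi}
\Psi(ih)\le2d|\epsilon(x)|+b_i,\qquad
b_i\coloneqq\delta_{ih}V_h(x)+C\bigl(h+(ih)^2+\mu\sqrt{ih}\bigr)\ge0.
\end{equation}
By \eqref{eq:kernel},
\[
b\coloneqq\sum_{i\ge1}\kappa_ib_i\le CR_h[V_h](x)+Ch^{1/4}\mu.
\]
Convexity of $\Psi$, followed by \eqref{eq:average} with $A=2d|\epsilon(x)|$, gives
\[
\Psi(s)\le\frac{\Psi(4ds)}{4d}\le\frac12|\epsilon(x)|+2b\,e^{4ds/\sqrt h}.
\]
Insert this in \eqref{eq:eps} with $y=0$, and use \eqref{eq:exp}.
We obtain $|\epsilon(x)|\le\frac12|\epsilon(x)|+C(b+h)$, that is, $|\epsilon(x)|\le C(b+h)$.
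Summing \eqref{eq:bi} against $\kappa_i$ now yields
\[
\mu\le h+2d|\epsilon(x)|+b\le CR_h[V_h](x)+Ch^{1/4}\mu.
\]
For $h_0$ small enough, the last term can be absorbed.
Steps 2--4 prove \eqref{eq:main} and \eqref{eq:equiv}.

Finally, the expression minimized in \eqref{eq:scheme} at $(\bar x,t_j)$ differs from $f(x,a)\cdot p+g(x,a)$ by at most $F_0h^{-1/2}\Err_h(x,t)+Ch$, uniformly in $a\in E$.
A minimizer of the former minimizes the latter up to twice this amount, which gives \eqref{eq:control}.
\end{proof}

\subsection{Pointwise Orders and Post-Processing}\label{sec:consequences}

Theorem~\ref{thm:main} reduces both remaining proofs to estimates of $R_h[v]$.

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
(i) For each $\varepsilon>0$, differentiability at $x$ and Lipschitz continuity provide $A_\varepsilon$ such that $|\delta_sv(x,t)|\le\varepsilon s+A_\varepsilon s^2$ for all $s\ge0$.
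By \eqref{eq:kernel}, $R_h[v](x,t)\le\varepsilon\sqrt h+(1+A_\varepsilon)h$.
Hence $\Err_h(x,t)=o(\sqrt h)$, and the right-hand side of \eqref{eq:control} tends to zero.
Every cluster point of $A_h^*(x,t)$ in the compact set $E$ is therefore a pointwise minimizer.

(ii) Treating $s\le r$ and $s>r$ separately gives $|\delta_sv(x,t)|\le2d\Lambda s^{1+\eta}+2dLs^2/r$.
The claim follows from \eqref{eq:kernel}.

(iii) By semiconcavity, $\nu\coloneqq2dL-\Delta_xv(\cdot,t)$ is a nonnegative Radon measure on $\bbR^d$.
Let $\psi$, $\Psi$, and $\mu$ be as in the preceding proof, and let $\omega(r)$ be the mean of $\psi$ over the sphere $|z|=r$.
The function $\omega$ is convex and nondecreasing, with $\omega(0)=0$.
Since $\Delta\psi$ is a translate of $\nu$, the divergence theorem gives $\omega'(r)=\nu(B(x,r))/|\partial B(0,r)|$ for almost every $r$.
For $|z|=s$, Jensen's inequality bounds $\psi(z)$ by its mean over $B(z,s)\subset B(0,2s)$.
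Thus
\[
\Psi(s)\le C\omega(2s)\le C\bigl(\omega(4s)-\omega(2s)\bigr)\le Cs^{2-d}\nu(B(x,4s)).
\]
Put $\sigma=d-2+2\theta$ and $\Theta(x)\coloneqq\sup_{0<r\le1}r^{-\sigma}\nu(B(x,r))$.
Using Lipschitz continuity when $s>1/4$, we get $\Psi(s)\le C(\Theta(x)s^{2\theta}+s^2)$ for all $s$.
By \eqref{eq:kernel},
\[
\Err_h(x,t)\le C\mu\le C(1+\Theta(x))h^\theta.
\]
Let $Z_\theta\coloneqq\{\Theta=\infty\}$.
Given $\lambda>0$, each point of $Z_\theta$ is the center of a ball $B$ of radius $r\le1$ with $r^\sigma\le\nu(B)/\lambda$.
By Vitali's covering lemma, $Z_\theta\cap[-1,1]^d$ is covered by the fivefold dilations of a disjoint family of such balls.
The $\sigma$th powers of their radii have sum at most $5^\sigma\nu([-2,2]^d)/\lambda$.
Letting $\lambda\to\infty$ gives $\calH^\sigma(Z_\theta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
We again omit $t$.
For a node $y$ and $p\in\partial^+v(y)$, \eqref{eq:main} gives
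\begin{equation}\label{eq:plane}
\bigl|V_h(y)+D^+V_h(y)\cdot(x-y)-v(y)-p\cdot(x-y)\bigr|
\le CR_h[V_h](y)\Bigl(1+\frac{|x-y|^2}h\Bigr).
\end{equation}
We also have $v(x)\le v(y)+p\cdot(x-y)+L|x-y|^2$ and $R_h[V_h]\ge h$.
Hence every competitor in \eqref{eq:W} is at least $v(x)$ when $\Gamma\ge\Gamma_0\coloneqq C+L$.
The choice $y=\pi_h(x)$ in \eqref{eq:W} and \eqref{eq:plane} gives $W_h-v\le C\Gamma R_h[V_h]$.

Under the additional hypothesis, $\phi(x)=v(x)$ by continuity.
Take $r=2\rho_h/\varepsilon\le\varepsilon$.
Then $B(x,r)$ contains a ball of radius $2\rho_h$ on which $v=\phi$.
Let $y$ be the node nearest to its center.
For $h_0$ small, $|x-y|\le r$ and $v=\phi$ on $B(y,\rho_h)$.
Thus $|\delta_sv(y)|\le d\Lambda s^2$ for $s<\rho_h$, while $|\delta_sv(y)|\le C$ for all $s$ by periodicity.
By \eqref{eq:kernel}, \eqref{eq:window}, and \eqref{eq:equiv}, $R_h[V_h](y)\le C(1+\Lambda)h$.
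Using this node in \eqref{eq:W}, and \eqref{eq:plane} with $p=\nabla\phi(y)$, we obtain
\[
W_h(x)\le\phi(y)+\nabla\phi(y)\cdot(x-y)+C\Gamma(1+\Lambda)(h+r^2)
\le v(x)+C\Gamma(1+\Lambda)(h+r^2).
\]
Since $r^2=16\varepsilon^{-2}h\log^2(1/h)$, the proof is complete.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples are treated analytically.
In all three, $d=2$, $T=1$, $v_T=0$, and $h$ is small.
The constants $c,C>0$ may depend on the example but not on the mesh.

When $f=(1,1)$, the difference of the two coordinates of the chain moves by $\pm h$ with probability $\alpha$ each, and otherwise stays fixed.
Let $\zeta_n$ be the sum of $n$ independent steps of this kind.
It is symmetric, with $\bbE\zeta_n^2=2ht_n$.
The Berry--Esseen theorem gives
\begin{equation}\label{eq:walk}
\bbP(\sqrt h\le\zeta_n\le2\sqrt h)\ge c\qquad\text{for }1/10\le t_n\le1.
\end{equation}

\subsection{Slow Convergence on a Fractal Set}\label{sec:sharp}

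Fix $\eta\in[0,1)$.
Let $\varrho$ be a probability measure with support $\Sigma\subset[0,1/2]$ such that $0\in\Sigma$ and
\[
cr^\eta\le\varrho([s-r,s+r])\le Cr^\eta\qquad(s\in\Sigma,\ 0<r\le1).
\]
We take the Dirac mass if $\eta=0$, and a self-similar Cantor measure otherwise.
Write $s=x_1-x_2$, and set
\begin{gather*}
f=(1,1),\qquad g(x,a)=a_1\sin\pi s+a_2\cos\pi s,\\
E=\Bigl\{\int b(r)(\cos\pi r,-\sin\pi r)\,\varrho(\rmd r):\ b\text{ measurable},\ |b|\le1\Bigr\}.
\end{gather*}
The functions $f$ and $g$ are analytic, and $E$ is compact and convex.
The minimum of $g$ over $E$ is
\[
u(s)\coloneqq-\int|\sin\pi(s-r)|\,\varrho(\rmd r).
\]
It satisfies $u''=-\pi^2u-2\pi\tilde\varrho$, where $\tilde\varrho$ is the $1$-periodic extension of $\varrho$.
In particular, $u\in\calC^{1,\eta}$ if $\eta>0$.
Because the control does not act on the state,
\[
v(x,t)=(1-t)u(s),\qquad V_0(x)=\Delta t\sum_{n<N}\bbE\,u(s+\zeta_n),
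\]
and the second formula gives $V_h(x,0)$ up to $O(h)$ when $x$ is not a node.
The equation for $u''$ implies
\[
2u(s)-u(s+z)-u(s-z)\ge\pi|z|\,\varrho\bigl([s-|z|/2,s+|z|/2]\bigr)-\pi^2z^2.
\]
By symmetry of $\zeta_n$ and \eqref{eq:walk},
\begin{equation}\label{eq:slow}
v(x,0)-V_h(x,0)\ge ch^{(1+\eta)/2}\qquad\text{whenever }x_1-x_2\in\Sigma.
\end{equation}
If $\eta>0$, we also have $u'(z)-u'(0)\le C|z|-2\pi\varrho([0,z])$ for all $z$, the interval being empty for $z<0$.
The difference quotient $D_1^+V_0(0)$ is an average of $u'$ over the intervals $[\zeta_n,\zeta_n+h]$.
Hence \eqref{eq:walk} gives
\[
\partial_{x_1}v(0,0)-D_1^+V_0(0)\ge ch^{\eta/2}.
\]
For $0<\eta<1$, Theorem~\ref{thm:orders}(ii) is thus sharp for both the value and the difference quotients.

By the mass distribution principle, the set in \eqref{eq:slow} has positive $\calH^{1+\eta}$ measure.
Now add $d-2$ inactive variables and put $\theta'=(1+\eta)/2$.
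The error is then at least $ch^{\theta'}$ on a set of positive $\calH^{d-2+2\theta'}$ measure.
Since $\theta'$ can be taken arbitrarily close to $\theta$ from below, the dimension in Theorem~\ref{thm:orders}(iii) cannot be lowered.

For $\eta=0$, we have $v=-(1-t)|\sin\pi s|$, and the maximum-norm error of $V_h$ is at least $c\sqrt h$.
Theorem~\ref{thm:post} applies at every point with uniform constants, so the maximum-norm error of $W_h$ is $O(h\log^2(1/h))$.

\subsection{Loss of Discrete Semiconcavity}

Take $E=[-1,1]$, $f(x,a)=(\pi^{-1}\sin\pi x_2,\,0)$, and $g(x,a)=\pi^{-1}a\sin\pi x_1$.
Consider the nodes $x^{(i)}=(-ih,ih)$ for $i=0,1,2$.
The chain started at $x^{(i)}$ keeps its second coordinate, and moves by $he_1$ with probability $(i+O(h^2))\Delta t$ at each step.
Let $\Pi_\tau$ be a Poisson variable with mean $\tau$.
The number of moves is binomial with bounded moments, so the Poisson limit theorem gives
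\[
\frac{V_0(x^{(i)})}h\longrightarrow-\int_0^1\bbE|\Pi_{i\tau}-i|\,\rmd\tau.
\]
Therefore
\[
\frac{V_0(x^{(0)})-2V_0(x^{(1)})+V_0(x^{(2)})}{h}
\longrightarrow\int_0^1\bigl(2\bbE|\Pi_\tau-1|-\bbE|\Pi_{2\tau}-2|\bigr)\,\rmd\tau.
\]
The integrand is positive for $\tau>0$, because $\Pi_{2\tau}-2$ is the sum of two independent copies of $\Pi_\tau-1$, and these have opposite signs with positive probability.
The second difference quotient in the direction $(-1,1)$ is thus at least $c/h$.
The one-dimensional semiconcavity estimate of~\cite[Lemma~1]{Inoue} does not extend to the plane, and the middle term of \eqref{eq:super} cannot be omitted.

\subsection{A Cost That Is Not Semiconcave}\label{sec:pollution}

Choose smooth, nonnegative, $2$-periodic functions $\chi$ and $\beta$ with $\chi=4$ on $[0,1/3]$, $\chi=0$ on $[1/2,3/2]$, $\beta=0$ on $[0,1/2]$, and $\beta=1$ on $[2/3,3/2]$.
Set
\[
E=[-1,1],\qquad f(x,a)=(1,\,1+\chi(x_1)a),\qquad g(x,a)=\beta(x_1)|\sin\pi(x_1-x_2)|.
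\]
These data satisfy Assumption~\ref{ass} except for the semiconcavity of $g$.
Starting in the strip $0\le x_1\le1/6$, the controller can steer $x_1-x_2$ to an integer within time $1/6$ at no cost, and then keep it there.
Hence $v(\cdot,0)=0$ on the strip.

Start the chain at a node of the strip at time $0$.
By Doob's inequality, its first coordinate stays within $1/12$ of $x_1+t_n$, except with probability $O(h)$.
Outside this exceptional event, $\chi=0$ and $\beta=1$ along the chain from the first index $n_0$ with $t_{n_0}\ge3/4$ onward.
While $\chi=0$, the difference of the coordinates can be driven by a copy of $\zeta$ that is independent of $\calF_{n_0}$.
For $t_n\ge9/10$, it follows that
\[
\bbE\,g(X_n,a_n)\ge\inf_{s\in\bbR}\bbE|\sin\pi(s+\zeta_{n-n_0})|-Ch\ge c\sqrt h.
\]
Here we used \eqref{eq:walk} and the fact that one of the intervals $s\pm[\sqrt h,2\sqrt h]$ lies at distance at least $\sqrt h$ from $\bbZ$.
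Thus $V_0\ge c\sqrt h$ at all nodes of a strip on which $v(\cdot,0)$ vanishes.

The indicator misses this error at some nodes.
The bound $\|Y_n\|_2\le C|y|$ in the proof of Lemma~\ref{lem:coupling} does not use semiconcavity, and it shows that $V_0$ is Lipschitz uniformly in $h$.
Hence $S_hV_0$ changes by $O(h)$ between adjacent nodes.
Let $\phi\ge0$ be a fixed nonzero smooth function on $\Omega$, supported in a square inside the strip.
Summing over the nodes of one period, we have $h^2\sum\phi\,S_hV_0=h^2\sum V_0\,S_h\phi=O(h)$.
Whether or not $S_hV_0$ changes sign in the square, some node there must satisfy $|S_hV_0|\le Ch$.
Estimate \eqref{eq:main} therefore cannot hold with a constant independent of $h$.

\section{Conclusion}\label{sec:conclusion}

For periodic control problems with $\calC^{1,1}$ dynamics and semiconcave costs, and under the CFL condition, the error of the upwind scheme at a point is controlled by the solution near that point at the same time.
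Either the exact or the computed solution can be used for this purpose.
The first choice gives pointwise orders of convergence, including first order almost everywhere, and a bound on the dimension of the exceptional sets that is optimal for $d\ge2$.
The second gives an error indicator, and a post-processing step that is nearly first-order accurate across the kinks of piecewise $\calC^{1,1}$ solutions whose pieces satisfy a cone condition.
We have proved only that the indicator bounds the error from above.
It can overestimate the error in the value, for instance at a kink of $v_T$ when $f=0$ and $g=0$.
We have also not tracked the constants, and practical enclosures would require realistic values for them.

\appendix
\section{Standard Results Used in the Analysis}\label{app}

\emph{Regularity of the value function.}
For a fixed control, Gronwall's inequality shows that the flow map $x\mapsto X(s)$ and its derivative are Lipschitz, with constants depending only on $d$, $T$, and $K$.
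The composition of a Lipschitz semiconcave function with such a map is Lipschitz and semiconcave.
Both properties pass to the infimum over controls, and the dynamic programming principle then gives Lipschitz continuity in time.
See~\cite[Section~7.4]{CS}.

\emph{The moment bound \eqref{eq:exp}.}
Let $m_n$ be one coordinate of $\xi_n/\sqrt h$.
By \eqref{eq:noise}, its increments have conditional mean zero, are bounded by $C$, and have conditional variance at most $C\Delta t$.
For $\lambda\in\bbR$, the inequality $e^r\le1+r+\frac12r^2e^{|r|}$ gives
\[
\bbE\bigl[e^{\lambda(m_{n+1}-m_n)}\bigm|\calF_n\bigr]\le1+C_\lambda\Delta t,
\]
so $\bbE e^{\lambda m_N}\le e^{C_\lambda T}$.
Doob's inequality for the submartingale $e^{\lambda m_n/2}$ yields $\bbE\max_ne^{\lambda m_n}\le4e^{C_\lambda T}$.
Finally, $e^{\lambda|z|_1}\le\sum_\ell(e^{d\lambda z_\ell}+e^{-d\lambda z_\ell})$ for $\lambda>0$, and \eqref{eq:exp} follows.

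\end{document}
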